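# MINIMAX GRADIENT ESTIMATION FOR BLACK-BOX STOCHASTIC RECURSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative likelihood ratio estimator of a steady-state derivative has error of order $t^{-1/2}$ after $t$ simulated transitions, but on a continuous state space it uses transition densities to locate the regeneration times. We ask what can be achieved when the update function of the recursion can only be evaluated. Consider performance measures bounded by one, and chains with Dobrushin coefficient at most $r$ whose transition densities have second moment at most $M\ge 1+r^2$. If the score of an innovation has variance $I>0$ and a finite fourth moment, we show that the minimax mean square error over all adaptive algorithms is asymptotic to
$$\frac{2I}{\pi}\cdot\frac{1+r}{1-r}\cdot\frac{\log t}{t\log\log t}.$$
The upper bound holds on any standard Borel state space, and the lower bound on a fixed continuous one. On that space, every black-box method also misses the rate $t^{-1/2}$ for some single recursion whose transition density is uniformly as close to one as we please.

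**Keywords:** stochastic recursion, likelihood ratio, gradient estimation, regeneration, minimax risk.

## 1. Introduction

A simulation program typically generates a Markov chain through a recursion
$$X_{n+1}=h(X_n,Z_{n+1}),\tag{1.1}$$
driven by i.i.d. innovations whose law depends on a real parameter $\theta$. Let $\alpha(\theta)$ be the steady-state mean of a performance measure $f$. Sensitivity analysis and optimization both call for estimates of $\alpha'(\theta_0)$.

For geometrically recurrent Harris chains, Glynn and L'Ecuyer (1995) gave conditions under which this derivative exists, together with a likelihood ratio (LR) estimator that converges at rate $t^{-1/2}$ in the budget $t$. They observed that no other method was known to reach this rate in such generality. Their estimator, however, needs more than the program $h$ and the score of the innovations. It splits the transition kernel, and recognizes regeneration times by an acceptance test involving the transition density. They caution that this test may be hard to carry out; see also Henderson and Glynn (2001).

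We ask whether this extra information is necessary, and how much is lost without it. A black-box algorithm may evaluate $h$ at any $t$ adaptively chosen arguments. It may therefore restart, branch, change $\theta$, or use common random numbers. Write
$$\ell=\ell(t)=\log t/\log\log t.$$
For $|f|\le 1$, and under a regularity condition on the score, we prove the following.

i) If the chain contracts in total variation and has uniformly square-integrable transition densities, an explicit black-box estimator has mean square error at most $(2I\sigma^2/\pi+o(1))\,\ell/t$. Here $I$ is the Fisher information of one innovation and $\sigma^2$ is the time-average variance constant of $f$ (Theorem 1).

ii) On the state space $\{-1,1\}\times[0,1)$, with $f$ the first coordinate, no algorithm improves on the worst case of this bound over the classes described in the abstract, even in the constant (Theorem 2).

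iii) On the same space, every black-box method fails to have error $O_P(t^{-1/2})$ for some fixed recursion whose transition density lies between $1-\delta$ and $1+\delta$. Here $\delta>0$ is arbitrary (Theorem 3).

The chain in iii) regenerates at each step with probability $1-\delta$, from a known distribution. Knowing that regenerations occur is thus no substitute for being able to recognize them.

Non-regenerative LR estimators have been studied extensively. The centered estimators of Glynn and Olvera-Cravioto (2019) have nondegenerate limit laws; see also Arampatzis, Katsoulakis and Rey-Bellet (2016). Consistency along one run can be obtained by truncating or discounting old scores, as in Baxter and Bartlett (2001). Truncation gives mean square error $O(\log t/t)$, an order familiar from spectral estimation with exponentially decaying covariances (Efromovich 1998). We show in Section 6 that no deterministic weighting of past scores improves on this order, so none is minimax. Wang and Rhee (2026) construct unbiased estimators with finite variance and finite expected cost, given transition densities and a coupling that meets quickly. Corollary 1 shows that access to $h$ alone cannot provide such estimators in general. Impossibility results for black-box simulation go back to Asmussen, Glynn and Thorisson (1992), who treat stationarity detection. We know of no earlier lower bound that excludes the rate $t^{-1/2}$ for the present problem.

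Several tools are borrowed. The fitting of a linear predictor of small norm, and the commutation argument used to analyze it, come from Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2009). Shift registers have served in other lower bounds for Markov chains, for instance that of Judd and Esposito (2026) for mixing times. Hiding a structure behind random labels is standard in query complexity (Shoup 1997).

Section 2 writes the derivative as a sum of response coefficients. Section 3 shows that all but about $\ell$ of them can be extrapolated at negligible cost, and Section 4 builds the estimator. The lower bounds are in Section 5, and Section 6 contains two examples.

## 2. Response Coefficients of a Stochastic Recursion

Let $S$ be a standard Borel space carrying a probability $\varphi$, and let $f:S\to[-1,1]$ be measurable. We take $Z_n=(V_n,U_n)$, where $V_n$ has law $K_\theta$ on a standard Borel space and $U_n$ is an independent uniform variable on $[0,1)$. Expectations are taken under $\theta_0$. We assume throughout that:

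(A1) For $\theta$ near $\theta_0$, $K_\theta$ has a density $k(\theta,\cdot)$ with respect to $K_{\theta_0}$. The map $\theta\mapsto k(\theta,\cdot)$ is differentiable at $\theta_0$ in $L^1(K_{\theta_0})$, and its derivative $s$ satisfies $I=E[s(V_1)^2]>0$ and $E[s(V_1)^4]<\infty$.

Put $s_n=s(V_n)$, so that $Es_n=0$. Let $P_\theta$ be the kernel of (1.1), and $P=P_{\theta_0}$. For $0<r<1$ and $M\ge1$, let $\mathcal C(r,M)$ be the class of measurable $h$ for which:

(A2) $|P(x,A)-P(x',A)|\le r$ for all $x,x'$ and $A$.

(A3) $P(x,dy)=p(x,y)\varphi(dy)$, with $\int p(x,y)^2\varphi(dy)\le M$ for all $x$.

For $0<\delta<1$, let $\mathcal N(\delta)$ be the class of $h$ such that, for all $x$ and $v$, the law of $h(x,v,U_1)$ lies between $(1-\delta)\varphi$ and $(1+\delta)\varphi$. Then $\mathcal N(\delta)\subset\mathcal C(\delta,1+\delta^2)$.

**Remark 1.** Each $h\in\mathcal N(\delta)$ satisfies the recurrence, minorization and Kendall set hypotheses of Glynn and L'Ecuyer (1995), with the whole space as small set. Their estimator therefore converges at rate $t^{-1/2}$ whenever $K_\theta$ meets their smoothness conditions.

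A *black-box algorithm with budget $t$* is a measurable, possibly randomized rule that successively chooses at most $t$ pairs $(x,z)$, receives $h(x,z)$ after each choice, and outputs a number. It may depend on $S$, $\varphi$, $f$, the family $K_\theta$, and the class to which $h$ belongs. Only calls to $h$ are counted.

Write $\operatorname{osc}g$ for the diameter of the range of $g$. Under A2, $\operatorname{osc}Pg\le r\operatorname{osc}g$, and $P$ has a unique stationary law $\pi_0$. Put $\alpha=\pi_0f$. For a stationary two-sided version of the chain, define the *response coefficients* $c_k=E[s_0f(X_k)]$, $k\ge0$. The time-average variance constant satisfies
$$\sigma^2=\operatorname{Var}f(X_0)+2\sum_{k\ge1}\operatorname{Cov}(f(X_0),f(X_k))\le\frac{1+r}{1-r}.\tag{2.1}$$
In Sections 2–4, $C$ denotes constants that depend only on $r$, $M$ and the law of $s_1$. The first result is a standard perturbation formula; compare Schweitzer (1968).

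**Proposition 1.** *Under A1–A2, $|c_k|\le\sqrt I\,r^k$, and $D(h)=\alpha'(\theta_0)$ exists and equals $\sum_kc_k$. For any initial distribution and $n\ge1$,*
$$|E[(s_1+\dots+s_n)f(X_n)]-D(h)|\le Cnr^n,\tag{2.2}$$
*where $C$ depends only on $r$ and $I$.*

Proof: By A1, $P_\theta$ is differentiable at $\theta_0$ in the operator norm on bounded functions. Its derivative $P'g(x)=E[s_1g(h(x,Z_1))]$ satisfies $|P'g|\le\frac12\sqrt I\operatorname{osc}g$. Hence $|P'P^kf|\le\sqrt I\,r^k$, which bounds $c_k=\pi_0P'P^kf$.

For $\theta$ near $\theta_0$, $P_\theta$ also contracts, and has a stationary law $\pi_\theta$. With $\hat f=\sum_k(P^kf-\alpha)$,
$$(\pi_\theta-\pi_0)f=\pi_\theta(P_\theta-P)\hat f.$$
Applied to all bounded $f$, this gives $\pi_\theta\to\pi_0$ in total variation. Dividing by $\theta-\theta_0$ then gives $D(h)=\pi_0P'\hat f=\sum_kc_k$.

Finally, $E[s_if(X_n)]=E[P'P^{n-i}f(X_{i-1})]$ differs from $c_{n-i}$ by at most $r^{i-1}\cdot2\sqrt I\,r^{n-i}$. Summing over $i$ proves (2.2). □

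**Lemma 1.** *Assume A1–A2 and let the chain be stationary. Let $g$ be bounded with $\pi_0g=0$, and let $a=(a_0,\dots,a_n)$ have Euclidean norm $|a|$. Then*
$$\operatorname{Var}\Big[\sum_{i=1}^N\sum_{k=0}^na_ks_{i-k}\,g(X_i)\Big]\le CN|a|^2(\operatorname{osc}g)^2.$$

Proof: Take $\operatorname{osc}g=1$. Then $g(X_i)=\sum_{j\ge0}\Delta_{ij}$, where
$$\Delta_{ij}=P^jg(X_{i-j})-P^{j+1}g(X_{i-j-1}),\qquad|\Delta_{ij}|\le r^j.$$
Fix $j$, and split $\sum_i\sum_ka_ks_{i-k}\Delta_{ij}$ according to the value of $k$.

The terms with $k>j$, taken together, are martingale differences in $i$. Their sum has $L^2$ norm at most $\sqrt{NI}\,|a|r^j$.

For each $k<j$, the $s_{i-k}\Delta_{ij}$ are also martingale differences in $i$. These values of $k$ contribute at most $\sqrt{NI}\,r^j\sum_{k<j}|a_k|\le\sqrt{NIj}\,|a|r^j$.

For $k=j$, the variable $s_{i-j}\Delta_{ij}$ is a martingale difference with second moment at most $Ir^{2j}$, plus a function of $X_{i-j-1}$ bounded by $\sqrt I\,r^j$. By A2, this part has standard deviation at most $C\sqrt N|a_j|r^j$.

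Summing the three bounds over $j$ proves the lemma. □

## 3. Extrapolation of the Response Coefficients

The coefficients $c_k$ can exceed $t^{-1/2}$ for a number of lags of order $\log t$. Under A3, however, they satisfy a short linear recurrence up to a much smaller error.

We use two classical facts (Dunford and Schwartz 1963, Section XI.6). Let $T$ be an operator with Hilbert–Schmidt norm at most $H$. List its eigenvalues $\lambda_i$ with algebraic multiplicity, by decreasing modulus, adding zeros if necessary. First, $\sum|\lambda_i|^2\le H^2$. Second, with $\Delta(z)=\prod_i(1-\lambda_iz)e^{\lambda_iz}$, the function $\Delta(z)(\mathrm{Id}-zT)^{-1}$ is entire and obeys Carleman's inequality
$$\|\Delta(z)(\mathrm{Id}-zT)^{-1}\|\le\exp\{(1+|z|^2H^2)/2\}.\tag{3.1}$$

**Proposition 2.** *Assume A1–A3, and put $c(z)=\sum_kc_kz^k$. For each $d\ge1$ there is a polynomial $q(z)=\prod_{i=1}^d(1-\lambda_iz)$, with $|\lambda_i|\le r$, such that for every $k$ the coefficient of $z^k$ in $q(z)c(z)$ has modulus at most*
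$$\sqrt I\,e^{2d}(16M/d)^{k/2}.$$

Proof: The law $\pi_0=\pi_0P$ has a density of norm at most $\sqrt M$ in $L^2(\varphi)$. Hence $Tg=Pg-\pi_0g$ defines an operator on $L^2(\varphi)$ with Hilbert–Schmidt norm at most $H=2\sqrt M$. This operator maps into bounded functions and annihilates constants. An eigenfunction with a nonzero eigenvalue is therefore bounded and nonconstant, and A2 gives $|\lambda_i|\le r$. Form $q$ from the first $d$ eigenvalues.

The signed measure $\pi_0P'P$ has a density $v$ with $\int v\,d\varphi=0$ and $\|v\|_2\le\sqrt{IM}$. Thus $c_k=\int v\,T^{k-1}f\,d\varphi$ for $k\ge1$, and for small $z$,
$$c(z)=c_0+z\int v\,(\mathrm{Id}-zT)^{-1}f\,d\varphi.$$

Let $|z|\le\varrho=\sqrt d/(2H)$. Then $|\lambda_iz|\le1/2$ for $i>d$, while
$$\sum_i|\lambda_iz|^2\le d/4,\qquad\sum_{i\le d}|\lambda_iz|\le d/2.$$
Since $|(1-w)e^w|\ge e^{-|w|^2}$ for $|w|\le1/2$, the function $q/\Delta$ is holomorphic on this disc and bounded by $e^{3d/4}$. Also $|q|\le e^{d/2}$. By (3.1), $qc$ is holomorphic on the disc, and
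$$|q(z)c(z)|\le\sqrt I\,e^{d/2}+\varrho\sqrt{IM}\,e^{1/2+d}\le\sqrt I\,e^{2d}.$$
Cauchy's estimate completes the proof. □

The polynomial $q$ is unknown, so we fit a recurrence to the data. With $u=\log\log t$, set
$$n=\lceil(\log t)^2\rceil,\quad m=\lceil u^2\rceil,\quad d=\lceil u^{-4}\log t\rceil,\quad L=\lceil(1+u^{-1/2})\ell\rceil+2md.$$
Note that $L\sim\ell$. For $\psi\in\mathbb R^d$, write $(\psi*x)_k=\sum_{j=1}^d\psi_jx_{k-jm}$, with $x_k=0$ for $k<0$. Given estimates $\hat c_0,\dots,\hat c_n$, let $\hat\psi$ be the lexicographically first solution of the linear program
$$\text{minimize }\max_{L-md\le k\le n}|\hat c_k-(\psi*\hat c)_k|\quad\text{subject to }\sum_j|\psi_j|\le n^{-2}.\tag{3.2}$$
The estimate of the tail $\sum_{k\ge L}c_k$ is $\hat T=\sum_{k=L}^n(\hat\psi*\hat c)_k$.

**Lemma 2.** *Assume A1–A3, and let $\eta=\max_{k\le n}|\hat c_k-c_k|$. For $t\ge t_0(r,M,I)$,*
$$\Big|\hat T-\sum_{k\ge L}c_k\Big|\le\frac{4t^{-1/2}+5\eta}{n}.$$

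Proof: With the $\lambda_i$ of Proposition 2, write $\prod_{i\le d}(1-\lambda_i^mz^m)=1-\sum_j\psi'_jz^{jm}$, and put $\psi=\operatorname{Re}\psi'$. For large $t$,
$$\sum_j|\psi_j|\le(1+r^m)^d-1\le n^{-2},$$
so $\psi$ is feasible in (3.2). The product above is $q$ times a polynomial of degree less than $md$, whose coefficients have absolute sum at most $m^d$. Hence $e^\circ=c-\psi*c$ satisfies
$$|e_k^\circ|\le\sqrt I\,m^de^{2d}(16M/d)^{(L-2md)/2},\qquad k\ge L-md.$$
Since $\log(d/16M)=u-O(\log u)$, the logarithm of this bound is $-\frac12\log t-(\frac12+o(1))u^{-1/2}\log t$. The bound is thus eventually below $\epsilon=t^{-1/2}n^{-2}$.

It follows that the value of (3.2) is at most $\epsilon+2\eta$. Therefore $e=c-\hat\psi*c$ satisfies $|e_k|\le\epsilon+4\eta$ for $L-md\le k\le n$. Convolutions commute, so
$$e=\psi*e+e^\circ-\hat\psi*e^\circ.$$
For $L\le k\le n$ this gives $|e_k|\le3\epsilon+4n^{-2}\eta$, and hence $|c_k-(\hat\psi*\hat c)_k|\le3\epsilon+5n^{-2}\eta$. Sum over these $k$, and note that $\sum_{k>n}|c_k|\le t^{-1/2}/n$ for large $t$. □

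## 4. A LR Estimator with Branching

It remains to estimate the first $L$ coefficients. We run a short trunk, and spend most of the budget on branches allocated in proportion to the absolute accumulated score. This is Neyman allocation, and it produces the factor $2/\pi$. Put
$$N=\lceil tL^{-1/2}\rceil,\qquad B=\lceil L^{1/3}\rceil,\qquad Q=\lfloor(t-N-2n)/B\rfloor-N.$$

*Step 1.* Simulate under $\theta_0$ from an arbitrary state $X_{-2n}$ up to time $N$. Compute
$$\hat\alpha=\frac1N\sum_{i=1}^Nf(X_i),\qquad\hat c_k=\frac1N\sum_{i=1}^Ns_{i-k}(f(X_i)-\hat\alpha),\qquad W_i=\sum_{k=0}^{L-1}s_{i-k}.$$
Obtain $\hat T$ from (3.2).

*Step 2.* From each $X_i$, $1\le i\le N$, run $N_i=\lceil Q|W_i|/\sum_j|W_j|\rceil$ independent branches of $B$ steps. Let $F_i$ be the average of $f$ over the $N_iB$ new states, and set
$$Y=\frac1N\sum_{i=1}^NW_i(F_i-\hat\alpha).$$
Indices with $W_i=0$ are omitted.

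*Step 3.* Let $w_k=B^{-1}\#\{1\le j\le B:0\le k-j<L\}$. The estimator $\hat D_t$ is
$$Y+\sum_k(\mathbf 1_{k<L}-w_k)\hat c_k+\hat T,\tag{4.1}$$
truncated to $[-\log t,\log t]$.

This procedure makes at most $t$ calls. It does not use $r$, $M$ or $\varphi$, and the program (3.2) has size polylogarithmic in $t$.

**Theorem 1.** *Assume A1. Uniformly over $h\in\mathcal C(r,M)$ and $|f|\le1$,*
$$E[(\hat D_t-D(h))^2]\le\Big(\frac2\pi I\sigma^2+o(1)\Big)\frac{\ell}{t}.$$

Proof: The state $X_{-n}$ can be coupled to a stationary one with failure probability at most $r^n$. Because of the truncation, assuming stationarity changes the risk by $o(1/t)$. For large $t$ the truncation only reduces the error, so we may then drop it.

By A1 and A2, $\|\hat\alpha-\alpha\|_4\le CN^{-1/4}$ and $\|N^{-1}\sum_is_{i-k}\|_4\le CN^{-1/2}$. Replacing $\hat\alpha$ by $\alpha$ therefore changes each $\hat c_k$ by at most $CN^{-3/4}$ in $L^2$. Since $\sqrt{n+1}\le N^{1/4}$ eventually, Lemma 1 gives
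$$\Big\|\sum_{k=0}^na_k(\hat c_k-c_k)\Big\|_2\le C|a|N^{-1/2}\qquad\text{for all }a.\tag{4.2}$$

The error of (4.1) is
$$\Big(Y-\sum_kw_kc_k\Big)+\sum_k(\mathbf 1_{k<L}-w_k)(\hat c_k-c_k)+\Big(\hat T-\sum_{k\ge L}c_k\Big).$$
At most $2B$ weights in the middle term are nonzero, and they are bounded by one. Its mean square is thus $O(B/N)=O(L^{5/6}/t)$. By (4.2), $E\eta^2\le Cn/N$, so Lemma 2 bounds the mean square of the last term by $o(1/t)$.

In $Y$ we may replace $\hat\alpha$ by $\alpha$, at an $L^2$ cost of $CLN^{-3/4}=o(t^{-1/2})$. Its conditional mean given the trunk is then $N^{-1}\sum_iW_ig(X_i)$, where
$$g=\frac1B\sum_{j=1}^B(P^jf-\alpha),\qquad\operatorname{osc}g\le C/B.$$
This conditional mean has expectation $\sum_kw_kc_k$. By Lemma 1, its variance is $O(L/(NB^2))=O(L^{5/6}/t)$.

Now let $v_B=\sup_x\operatorname{Var}_x[\sum_{j=1}^Bf(X_j)]$. The conditional variance of $Y$ is at most
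$$\frac{v_B}{N^2B^2}\sum_i\frac{W_i^2}{N_i}\le\frac{v_B}{B^2Q}\Big(\frac1N\sum_i|W_i|\Big)^2.\tag{4.3}$$
The sum $\sum_{j=1}^B(f(X_j)-\alpha)$ differs by a bounded amount from the martingale with increments $\hat f(X_j)-P\hat f(X_{j-1})$. The conditional variance of an increment is a bounded function of $X_{j-1}$ with $\pi_0$-mean $\sigma^2$. Hence $v_B\le B\sigma^2+C\sqrt B$.

The variables $W_i$ and $W_j$ are independent when $|i-j|\ge L$. The central limit theorem therefore gives
$$E\Big(\frac1N\sum_i|W_i|\Big)^2=(E|W_1|)^2+O(L^2/N)=\Big(\frac2\pi+o(1)\Big)IL.$$
Since $BQ\sim t$ and $L\sim\ell$, the expectation of (4.3) is at most the asserted bound. All other terms are of smaller order. □

**Remark 2.** Branching affects only the constant. For a single run with $N=t-2n$, (4.2) and Lemma 2 show that $\sum_{k<L}\hat c_k+\hat T$, truncated as before, has risk $O(\ell/t)$. Inequality (4.2) does not use A3. So under A1–A2 alone, summing the $\hat c_k$ up to a suitable multiple of $\log t$ gives risk $O(\log t/t)$.

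## 5. Lower Bounds for Black-Box Algorithms

From now on, unless stated otherwise, $S=\{-1,1\}\times[0,1)$, $\varphi$ is uniform, and $f(o,x)=o$. The family $K_\theta$ is arbitrary subject to A1. For a class $\mathcal H$, put
$$R_t(\mathcal H)=\inf_{\hat D}\sup_{h\in\mathcal H}E[(\hat D-D(h))^2],$$
the infimum being over black-box algorithms with budget $t$. The symbols $L$ and $N$ take new values in this section.

We first build a chain in which a small signal, depending on the last $L$ innovations, passes through a noisy shift register. We then conceal the register behind random labels.

Fix a finite-valued function $b$ with $Eb(V_1)=0$ and $Eb(V_1)^2=1$, and write $b_i=b(V_i)$. Fix also a finite sine sum $G$ with $|G|\le1$. With $\zeta$ standard normal, choose them so that
$$\beta=E[b_1s_1]\,E[\zeta G(\zeta)]>0.$$
We can make $\beta$ arbitrarily close to $\sqrt{2I/\pi}$: let $b$ approximate $s/\sqrt I$, and let $G$ be a Fejér mean of a square wave of long period. By the bivariate central limit theorem and uniform integrability,
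$$\Gamma=E\Big[(s_1+\dots+s_L)\,G\Big(\frac{b_1+\dots+b_L}{\sqrt L}\Big)\Big]\sim\beta\sqrt L.\tag{5.1}$$
Using one plane rotation for each frequency, write $G(w)=\langle e',O(w)e\rangle$. Here $O$ is a one-parameter group of orthogonal maps of some $\mathbb R^q$, and $|e|=1$.

Put $R=\sqrt L\log L$. We use two choices of parameters.

(I) $0<\kappa<r/3$, $\ r_0=r-3\kappa$, $\ L=\lfloor(1-\kappa)\ell\rfloor$, $\ \rho=1/(R\log L)$.

(II) $\kappa=\delta/4$, $\ r_0=0$, $\ L=\lfloor\ell/3\rfloor$, $\ \rho=1/(R^2\log L)$.

Let $\epsilon=\rho^{L+1}$. Then $\log(1/\epsilon)/\log t$ tends to $(1-\kappa)/2$ in case (I) and to $1/3$ in case (II). In both cases $t\epsilon^2\to\infty$. Let $\chi$ be a smooth function that equals the identity on $[-\kappa,\kappa]$, with $|\chi|\le2\kappa$ and $|\chi'|\le1$.

The *Gaussian model* has a parameter $\tau\in[-1,1]$. Its state consists of a sign $o$ and a register $y=(y_1,\dots,y_L)\in(\mathbb R^q)^L$. We put $y_0=\tau e$. On input $b$, the new register is
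$$y_j'=\rho\,O(b/\sqrt L)\,y_{j-1}+\xi_j,\qquad1\le j\le L,\tag{5.2}$$
with independent standard normal vectors $\xi_j$. Independently, the new sign has mean
$$\mu(o,y)=r_0o+\chi(\rho\langle e',y_L\rangle).$$
Note that $|\mu|\le\bar\mu=r_0+2\kappa$.

The *bounded model* is the same, except that $y'$ is conditioned to lie in the ball $\mathbb B=\{|y|\le R\}$. Let $\gamma$ be the standard normal law conditioned on $\mathbb B$.

Suppose $y\in\mathbb B$ and $t$ is large. Then $\chi$ acts as the identity in $\mu(o,y)$, and the mean vector $\mathbf m$ of (5.2) satisfies $|\mathbf m|\le\rho(R+1)\to0$. By Gaussian concentration, (5.2) leaves $\mathbb B$ with probability at most $e^{-R^2/4}$. This is smaller than every power of $1/t$, because $R^2$ has order $\log t\log\log t$.

In the bounded model, $y'$ thus has a density with respect to $\gamma$ of the form
$$g_\tau(b,y,y')=\exp\{\langle\mathbf m,y'\rangle-|\mathbf m|^2/2\}\,(1+O(e^{-R^2/4})).$$
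It is positive, and continuous in $(\tau,y,y')$. Uniformly in all arguments, as $t\to\infty$,
$$\int g_\tau^2\,d\gamma\to1\ \text{ in case (I)},\qquad g_\tau\to1\ \text{ in case (II)}.\tag{5.3}$$
Indeed, the integral is at most $e^{|\mathbf m|^2}(1+o(1))$, and in case (II) $|\langle\mathbf m,y'\rangle|\le2/\log L$.

Put
$$D_\tau=\frac{\tau\epsilon\Gamma}{1-r_0},\qquad n=\lceil(\log t)^2\rceil,\qquad\Sigma_n=s_1+\dots+s_n.$$

**Lemma 3.** *Run the bounded model with inputs $b_1,b_2,\dots$, starting from $o=1$ and a register with law $\gamma$. Then $E[\Sigma_no_n]=D_\tau+O(t^{-2})$, uniformly in $\tau$.*

Proof: Let $y(i)$ be the register at time $i$. Conditioning on the $V_i$ and the register path gives
$$E[\Sigma_no_n]=\sum_{i=0}^{n-1}r_0^{\,n-1-i}\,E[\Sigma_n\,\rho\langle e',y_L(i)\rangle].$$
With the same inputs, the registers of the two models can be coupled to agree up to time $n$, except with probability $ne^{-R^2/4}$. The fourth moments of $\Sigma_n$ and $y_L(i)$ are bounded by powers of $\log t$. By Hölder's inequality, we may pass to the Gaussian model on the right at a cost of $O(t^{-2})$.

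In that model, for $i\ge L$, (5.2) gives
$$E[y_L(i)\mid V_1,\dots,V_n]=\tau\rho^L\,O\big((b_{i-L+1}+\dots+b_i)/\sqrt L\big)\,e.$$
So the $i$th expectation equals $\tau\epsilon\Gamma$. The terms with $i<L$ carry a factor at most $r_0^{\,n-L}$ and are negligible. □

A *probing algorithm* grows a forest whose nodes carry unobserved registers. It may create a root, whose register is drawn from $\gamma$. It may also make a *probe*, in which it names a node, a sign $o$ and an input $b$. The model then makes one transition, the new register is stored in a child of that node, and only the new sign is reported. We allow $t$ probes and $t$ roots. The outputs of such an algorithm in the two models differ in total variation by at most $te^{-R^2/4}$.

**Lemma 4.** *Put $\mathcal I=t\epsilon^2/(1-\bar\mu^2)$. In the Gaussian model, the output $\hat\tau$ of any probing algorithm has the following properties.*

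*(i) If $\tau$ has prior density $\cos^2(\pi\tau/2)$ on $[-1,1]$, then $E(\hat\tau-\tau)^2\ge1/(\mathcal I+\pi^2)$.*

*(ii) The laws of $\hat\tau$ under $\tau$ and $-\tau$ are within $|\tau|\sqrt{\mathcal I}$ in total variation.*

Proof: Condition on the randomness of the algorithm, the root registers, and all the noise vectors in (5.2). Their joint law does not involve $\tau$. The signs reported so far then determine the forest and the next probe.

The register at each node is an affine function of $\tau$. By (5.2), $\partial_\tau\langle e',y_L\rangle$ vanishes at nodes of depth less than $L$. At all other nodes it equals $\rho^LG(w)$, where $w\sqrt L$ is the sum of the last $L$ inputs on the path from the root. Thus the conditional mean of each reported sign satisfies $|\partial_\tau\mu|\le\epsilon$, wherever the probe is made.

By the chain rule, the Fisher information of the reported signs is at most $\mathcal I$. Part (i) is now van Trees' inequality (Gill and Levit 1995), which bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter equals $\pi^2$. For (ii), the $\tau$-derivative of the law of the signs has $\ell^1$ norm at most $\sqrt{\mathcal I}$ by the Cauchy–Schwarz inequality. Integrate from $-\tau$ to $\tau$. □

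**Lemma 5.** *For every large $t$ there are random recursions $h_\tau$ on $S$, $\tau\in[-1,1]$, taking values in a finite set, with the following properties.*

*(i) For every black-box algorithm with budget $t$ there is a probing algorithm whose output in the bounded model is, for every $\tau$, within $t^{-2}$ in total variation of the output of the former on $h_\tau$.*

*(ii) For every $\tau$, with probability at least $1-t^{-2}$, $h_\tau$ belongs to $\mathcal C(r,1+r^2)$ in case (I) and to $\mathcal N(\delta)$ in case (II), and $|D(h_\tau)-D_\tau|\le1/t$.*

Proof: Fix $t$. We choose first an integer $N$, and then an integer $J\ge t$, sufficiently large. Draw $y^1,\dots,y^N$ independently from $\gamma$, and put
$$A_{b,i}=\frac1N\sum_{j=1}^Ng_\tau(b,y^i,y^j).$$
Given these points, fill a table indexed by a sign $o$, a label $i\le N$, a value of $b$, and an integer $a\le J$. Its entries are independent, and the entry at $(o,i,b,a)$ equals $(o',j)$ with probability
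$$\frac{(1+o'\mu(o,y^i))\,g_\tau(b,y^i,y^j)}{2NA_{b,i}}.\tag{5.4}$$
To evaluate $h_\tau((o,x),v,u)$, read the entry $(o',j)$ at $(o,\lfloor Nx\rfloor+1,b(v),\lfloor Ju\rfloor+1)$. Return $(o',(j-1+\{Ju\})/N)$, where braces denote the fractional part.

As $N\to\infty$, the empirical law of the $y^i$ converges weakly to $\gamma$ almost surely. By compactness, empirical averages of $g_\tau$, $g_\tau^2$ and $|g_\tau-1|$ over the last argument converge uniformly in the other arguments. In particular, $A_{b,i}\to1$ uniformly.

*Proof of (i).* Fix the randomness of the algorithm. Each call reveals just one table entry, so we may assume that it reads $t$ distinct entries. Let the $k$th read use $(o_k,i_k,b_k)$ and return $(o_k',j_k)$. Call the transcript *fresh* if each $j_k$ differs from every label that appeared before it, including $i_k$.

The probing algorithm keeps one node for each label seen, creating a root when $i_k$ is new. It answers a read by making the corresponding probe, and gives the child a uniformly random label $j_k$. It stops if freshness fails, which has probability at most $2t^2/N$. A given fresh transcript then has probability
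$$E\prod_{k=1}^t\frac{(1+o_k'\mu(o_k,y^{i_k}))\,g_\tau(b_k,y^{i_k},y^{j_k})}{2N}.$$
Under $h_\tau$, its probability is the same expression with the $k$th factor divided by $A_{b_k,i_k}$. For fixed $t$, the numerators and the $A_{b,i}$ are bounded above and below by positive constants. By bounded convergence, the ratio of the two probabilities tends to one as $N\to\infty$, uniformly over transcripts, algorithms, $\tau$ and $J$. This proves (i).

*Proof of (ii).* Given $(o,x)$ and $v$, the density of $h_\tau((o,x),v,U_1)$ on the cell $(o',j)$ is $2N$ times the frequency of that value among $J$ table entries. For large $N$ and $J$, with probability as near one as desired, these densities are uniformly as close as desired to
$$(1+o'\mu(o,y^i))\,g_\tau(b,y^i,y^j).$$

In case (II), $\bar\mu=\delta/2$, and (5.3) gives $h_\tau\in\mathcal N(\delta)$. In case (I), $\bar\mu=r-\kappa$. By (5.3), each density has second moment at most $(1+\bar\mu^2)(1+o(1))<1+r^2$. Each is also within $o(1)$ in $L^1$ of a density $1+o'\mu$ with $|\mu|\le\bar\mu$, so any two are at total variation distance at most $\bar\mu+o(1)<r$. Both bounds survive averaging over $v$.

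Finally, start $h_\tau$ from $o=1$ and a uniform $x$. The expectation $E[\Sigma_no_n]$ is a polynomial in the table frequencies. As $J\to\infty$, these may be replaced by (5.4). Up to the factors $A_{b,i}$, the result is the integral of a fixed continuous function against the $(n+1)$-fold product of the empirical law of the $y^i$. As $N\to\infty$, it converges, uniformly in $\tau$, to the expectation in Lemma 3. That lemma and (2.2) give $|D(h_\tau)-D_\tau|\le1/t$. □

**Theorem 2.** *Assume A1, and let $S$, $\varphi$ and $f$ be as above. For $0<r<1$ and $M\ge1+r^2$,*
$$\lim_{t\to\infty}\frac{t\log\log t}{\log t}\,R_t(\mathcal C(r,M))=\frac{2I}{\pi}\cdot\frac{1+r}{1-r}.$$

Proof: The upper bound follows from Theorem 1 and (2.1). For the lower bound use case (I), and consider an algorithm with worst-case risk $\mathcal R$. We may truncate its output at $\pm\sqrt I/(1-r)$, since this bounds $|D(h)|$. Also $D_\tau\to0$ uniformly.

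By Lemma 5(ii), its mean square distance from $D_\tau$, when run on the random $h_\tau$, is at most $(\sqrt{\mathcal R}+1/t)^2+O(t^{-2})$. By Lemma 5(i) and the comparison of the two models, the same bound holds for a probing algorithm in the Gaussian model. Lemma 4(i), (5.1) and $t\epsilon^2\to\infty$ now give
$$(\sqrt{\mathcal R}+1/t)^2+O(t^{-2})\ \ge\ \frac{\epsilon^2\Gamma^2}{(1-r_0)^2(\mathcal I+\pi^2)}\ \sim\ \beta^2(1-\kappa)\,\frac{1-(r-\kappa)^2}{(1-r+3\kappa)^2}\cdot\frac\ell t.$$
Let $t\to\infty$, and then let $\kappa\to0$ and $\beta^2\to2I/\pi$. □

In Theorem 2 the difficult recursion changes with $t$. To exclude the rate $t^{-1/2}$ for a single recursion, we need a bound in probability.

**Proposition 3.** *Assume A1. There is $c>0$ such that, for each $\delta\in(0,1)$ and all $t\ge t_1(\delta)$, some finitely supported prior on $\mathcal N(\delta)$ has the following property. For every black-box algorithm with budget $t$, the prior average of $P[\,|\hat D-D(h)|>c\sqrt{\ell/t}\,]$ is at least $1/3$.*

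Proof: Use case (II), and let $\tau=\pm1/(10\epsilon\sqrt t)$ with equal probabilities. These values lie in $[-1,1]$ for large $t$. Since $\bar\mu\le1/2$, Lemma 4(ii) bounds the distance between the two output laws by $1/8$. A probing algorithm in the Gaussian model therefore guesses the sign of $\tau$ wrongly with probability at least $7/16$. By Lemma 5(i), a black-box algorithm does so with probability at least $7/16-o(1)$.

By (5.1), $|D_\tau|\sim\beta\sqrt{\ell/t}/(10\sqrt3)$. Take $c=\beta/20$, and condition the law of $h_\tau$ on the event in Lemma 5(ii). For large $t$, an estimate within $c\sqrt{\ell/t}$ of $D(h_\tau)$ has the sign of $\tau$. The conditioning changes probabilities by $o(1)$. □

**Theorem 3.** *Assume A1, let $S$, $\varphi$ and $f$ be as above, and let $0<\delta<1$.*

*(i) $R_t(\mathcal N(\delta))$ has exact order $\log t/(t\log\log t)$.*

*(ii) Let $(\hat D_t)$ be any sequence of black-box algorithms with budgets $t$, and let $0<a_t=o(\ell(t))$. There is a single $h\in\mathcal N(\delta)$ for which*
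$$\limsup_{t\to\infty}P\big[\,|\hat D_t-D(h)|>\sqrt{a_t/t}\,\big]\ge1/3.$$

Proof: Part (i) follows from Theorem 1 and Proposition 3. For (ii), let $\delta_k=2^{-k-2}\delta$, $k\ge1$. Choose increasing $t_k\ge t_1(\delta_k)$ with $c^2\delta_k^2\,\ell(t_k)\ge a_{t_k}$. Draw $h_k\in\mathcal N(\delta_k)$ independently from the priors of Proposition 3 for the budgets $t_k$.

Define a recursion $h$ on $\{-1,1\}\times S^{\mathbb N}$, with state $(o,x_1,x_2,\dots)$, as follows. Split $U$ into independent uniforms $U^0,U^1,\dots$. Put $x_k'=h_k(x_k,V,U^k)$, and use $U^0$ to generate a new sign with mean $\sum_k\delta_kf(x_k)$. Given the state and $V$, the new coordinates are independent. Their joint law lies between the multiples
$$(1-\delta/4)\prod_k(1-\delta_k)\ge1-\delta\qquad\text{and}\qquad(1+\delta/4)\prod_k(1+\delta_k)\le1+\delta$$
of the uniform product measure.

Every atomless standard Borel probability space is Borel isomorphic to the unit interval with Lebesgue measure (Kechris 1995, Theorem 17.41). Fixing such an isomorphism for $S^{\mathbb N}$, we may regard $h$ as a member of $\mathcal N(\delta)$. Its response coefficients are $c_0=0$ and $c_j=\sum_k\delta_kc_{j-1}(h_k)$ for $j\ge1$. By Proposition 1,
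$$D(h)=\sum_k\delta_kD(h_k).$$

Condition on all the $h_i$ with $i\ne k$. A call to $h$ can then be answered with one call to $h_k$. Hence
$$\delta_k^{-1}\Big(\hat D_{t_k}-\sum_{i\ne k}\delta_iD(h_i)\Big)$$
is a black-box algorithm for $h_k$ with budget $t_k$. By Proposition 3, the probability $p_k(h)$ in (ii) at $t=t_k$ satisfies $Ep_k(h)\ge1/3$. Fatou's lemma gives $E\limsup_kp_k(h)\ge1/3$, so some $h$ has the required property. □

**Corollary 1.** *In the setting of Theorem 3, no black-box procedure with a random number of calls is, for every $h\in\mathcal N(\delta)$, unbiased for $D(h)$ with finite variance and finite expected number of calls.*

Proof: We may assume that each replication makes at least one call. Average the independent replications completed within budget $t$. By Anscombe's central limit theorem, the error is $O_P(t^{-1/2})$ for each $h$. This contradicts Theorem 3(ii) with $a_t=\sqrt{\ell(t)}$. □

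**Remark 3.** The recursions used in the lower bounds are very irregular, and we claim nothing about classes with a prescribed modulus of continuity. We have not determined the constant in Theorem 3(i). If A3 is dropped, Theorem 2 and Remark 2 place the minimax risk between the orders $\ell/t$ and $\log t/t$, and its exact order remains open.

## 6. Examples

**Example 1.** On an arbitrary standard Borel space, consider
$$X_{n+1}=\Phi\big(F(X_n,U_{n+1})+V_{n+1}\big).$$
Here $F$ is a measurable map into $\mathbb R^q$ with $|F|\le A$, and $\Phi$ is any measurable map back into the state space. The vector $V_n$ is normal with identity covariance and mean $\theta e$, where $|e|=1$. At $\theta_0=0$, A1 holds with $s(v)=\langle e,v\rangle$ and $I=1$.

Let $\varphi$ be the law of $\Phi(V_1)$. Neither averaging over $U$ nor applying $\Phi$ increases total variation distances or second moments of density ratios. So A2 and A3 hold with $r=P[|\zeta|\le A]$ and $M=e^{A^2}$. Theorem 1 therefore applies uniformly in the dimension, with no continuity assumption on $F$ or $\Phi$, and whether or not the transition density can be computed.

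**Example 2.** Return to the state space of Section 5. The truncated and discounted LR estimators are, apart from initialization and centering, *lag-window estimators*
$$\frac1t\sum_{i=1}^t\Big(\sum_{k\ge0}w_ks_{i-k}\Big)(f(X_i)-\alpha),\tag{6.1}$$
with deterministic square-summable weights that may depend on $t$. We grant them a stationary run and the exact value of $\alpha$. Even so, they do not reach the order in Theorem 3(i).

**Proposition 4.** *Assume A1 and let $0<\delta<1$. There is $c'>0$ such that, for large $t$, every estimator (6.1) has worst-case mean square error at least $c'\log t/t$ over $\mathcal N(\delta)$.*

Proof: If the states are i.i.d. with law $\varphi$ and are generated from the $U_i$ alone, the risk is $I\sum_kw_k^2/t$.

Next, take $|b|\le1$ with $Eb_1=0$ and $E[b_1s_1]>0$, and put $a=\delta/4$. For $\omega\in[0,2\pi)$, let the new sign have mean $a\cos2\pi x$. Independently, let $x'$ have density
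$$1+a\cos(2\pi(x'-x)-\omega)+a\,b(v)\cos2\pi x'.$$
This recursion lies in $\mathcal N(\delta)$. The conditional mean of $e^{2\pi\mathrm ix'}$ is $\frac a2(e^{\mathrm i\omega}e^{2\pi\mathrm ix}+b(v))$. Hence $c_0=0$ and
$$c_k=2E[b_1s_1]\,(a/2)^{k+1}\cos((k-1)\omega),\qquad k\ge1.$$

The bias of (6.1) is $\sum_k(w_k-1)c_k$. Averaging its square over $\omega$ and adding the first bound, we find that twice the worst-case risk is at least
$$\sum_{k\ge1}\Big\{\frac It\,w_k^2+2(E[b_1s_1])^2(a/2)^{2k+2}(1-w_k)^2\Big\}.$$
For $k$ up to a positive multiple of $\log t$, the coefficient of $(1-w_k)^2$ is at least $I/t$. Each such summand is at least $I/(2t)$. □

The gain of a factor $\log\log t$ is of theoretical rather than numerical interest. It shows that a nonlinear step such as (3.2) attains an order that no choice of window can.
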